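# Ratio-Cut Partitioning of Planar Point Sets: An Approximation Scheme for Gaussian Kernels and Hardness for Unit Disk Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum ratio-cut of a set of points in which two points at distance $r$ are joined with capacity $\exp(-r^p)$, for a fixed rational $p>0$. For points in the plane and $1\le p\le 2$, a range whose ends are the Laplace and Gaussian kernels, we give a deterministic $(1+\varepsilon)$-approximation. For fixed $\varepsilon$ its running time is polynomial in the input length and the diameter of the point set. We also obtain a bicriteria scheme for minimum bisection. For every other $p$, for unit disk graphs, and for every $p$ in three dimensions, we give an approximation-preserving reduction from ratio-cut on arbitrary graphs with unit node weights. Together with a recent hardness preprint, this excludes every constant factor in these cases unless P = NP.

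## 1 Introduction

To cluster points by ratio-cut or normalized cut, one first joins two points at distance $r$ by an edge of capacity $K(r)$. The usual choices are the Gaussian kernel $\exp(-r^2)$ and the disk kernel, which is 1 for $r\le1$ and 0 otherwise. The choice is commonly treated as a matter of modelling. We show that in the plane it decides how well the problem can be approximated.

In practice the problem is attacked by spectral methods [20] or by descent on a nonsmooth relaxation [8, 11]. Freivalds [8] showed that a cut is a 2-approximation if it cannot be improved by moving any set of nodes from one side to the other. He asked whether a local minimum of his relaxation can be found in polynomial time, and he reported very good cuts on random unit disk graphs. His experiments raise a more specific question: does planar geometry make the factor 2, or a better one, attainable in polynomial time?

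For general graphs the known factors are $O(\log n)$ [14] and $O(\sqrt{\log n})$ [3]. There is no approximation scheme unless NP has randomized subexponential algorithms [2], and a recent preprint [16] proves NP-hardness for every constant factor. Planar graphs are easier. They have a pseudopolynomial exact algorithm [17], a near-linear constant-factor algorithm [1], and a bicriteria scheme for bisection [7]. These algorithms do not apply to a Gaussian kernel graph, which is complete. For point sets, ratio-cuts of random samples are known to converge [9], and exact bisection of unit disk graphs is NP-hard [6]. We know of no earlier factor below $O(\sqrt{\log n})$ for arbitrary planar point sets with either kernel.

In this paper we classify the kernels $\exp(-r^p)$ for fixed rational $p>0$.

- In the plane with $1\le p\le2$, ratio-cut has an approximation scheme for arbitrary node weights. Its running time is polynomial in the input length and the diameter (Corollary 2).
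- In the plane with any other $p$ or with the disk kernel, and in $\mathbb R^3$ with any $p$, ratio-cut is as hard to approximate as on general graphs with unit weights, up to a polynomial change of size (Theorem 7).

The positive result rests on one inequality. When two edges cross, their four ends can be paired the other way without decreasing the product of the capacities. The scheme works for every straight-line drawing with this property, even up to a factor of 2 (Theorem 6). The negative result turns a violation of the inequality into a crossing of two almost independent wires.

Several of our tools are known. We round the Sherali–Adams relaxation [19]; linear programs of this kind were used for sparsest cut in [5, 10]. Conditioning to remove global correlation comes from [4, 18]. Separators made of short paths, and portals on them, go back to [15, 21], and our use of $K_{3,3}$ follows the idea of [13]. The parity argument in Theorem 2 is modelled on Gromov's filling argument as presented in [12]. The new step is to show that the crossings which obstruct planar arguments are either negligible or lie in a part of the graph dominated by a product measure. Conditioning then disposes of that part.

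## 2 Problem Formulation

A graph has node weights $d_v\ge0$, not all zero, and symmetric capacities $c_{uv}\ge0$. Its edges are the pairs of positive capacity. We write $d(S)$ for the weight of a node set $S$, and $C(S)$ for the capacity between $S$ and its complement. The *ratio-cut problem* is to minimize

$$R(S)=\frac{C(S)}{d(S)\,d(V\setminus S)}$$

over the sets with positive denominator. Taking $d_v$ to be the weighted degree gives the normalized cut. In Sections 3 and 4 we scale the weights so that $d(V)=1$. Explicitly given graphs have rational data.

**Definition 1.** The *kernel graph* of points $z_1,\dots,z_n$, which may coincide, has capacities $c_{ij}=K(|z_i-z_j|)$.

**Definition 2.** A *drawing* places the nodes at distinct points of the plane, no three collinear, and represents the edges by segments. A drawn graph is *crossing-dominated* if every two crossing edges $ab$ and $a'b'$ satisfy

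$$c_{ab}\,c_{a'b'}\le 2\max\{c_{aa'}c_{bb'},\ c_{ab'}c_{ba'}\}.\tag{1}$$

A planar graph with a crossing-free drawing is crossing-dominated. The factor 2 leaves room for rounding the capacities.

**Theorem 1.** *Let $1\le p\le2$. For planar points in general position, the kernel graph of $\exp(-r^p)$ satisfies (1), even without the factor 2.*

*Proof.* Let the segments $ab$ and $a'b'$ cross at $z$. Name their ends so that the angle $aza'$ is at most $90^\circ$. Then $|aa'|^2\le|az|^2+|a'z|^2$. Since $p\le2$, this gives $|aa'|^p\le|az|^p+|a'z|^p$. The angle $bzb'$ is the same, so $|bb'|^p\le|bz|^p+|b'z|^p$.

Since $p\ge1$, we have $|az|^p+|bz|^p\le|ab|^p$, and likewise for $a'b'$. Adding,

$$|aa'|^p+|bb'|^p\le|ab|^p+|a'b'|^p .\qquad\square$$

## 3 Separating a Drawing by Short Walks

This section uses the drawing but not (1). Edges have lengths $\ell_e\ge0$, unrelated to their Euclidean lengths. A walk may consist of a single node. To *erase* a walk is to delete its nodes and every edge that crosses one of its edges.

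Walks in a drawing may cross each other. We therefore need a separator theorem for root paths that do not form a tree.

**Theorem 2.** *Let $\Omega$ be a connected simple plane graph with node weights of total 1. Fix a root, and for each node $z$ let $\gamma_z$ be any path from the root to $z$. One can find in polynomial time at most three of these paths whose deletion leaves components of weight at most $3/4$.*

*Proof.* We may assume that $\Omega$ has at least four nodes. Add edges to make it a triangulation, and move the weight of each node to one incident face. If a face receives weight at least $1/4$, take the paths to its three corners. Assume that no face does.

For an edge $e=zz'$ of the triangulation, let $Z_e=\gamma_z+\gamma_{z'}+e$, added modulo 2. All degrees in $Z_e$ are even, so $Z_e$ is the boundary of exactly two complementary sets of faces. Let $S_e$ be the lighter one.

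Suppose that every $S_e$ weighs less than $1/4$. For a face $f$ with edges $e_1,e_2,e_3$, the set $S_{e_1}\triangle S_{e_2}\triangle S_{e_3}$ has the same boundary as $f$. It is therefore $\{f\}$ or its complement. It weighs less than $3/4$, so it is $\{f\}$. Take the symmetric difference of these identities over all faces. Each $S_e$ occurs twice, so the left side is empty. The right side is the set of all faces, a contradiction.

Hence for some $e=zz'$ both sides of $Z_e$ weigh at most $3/4$. A connected subgraph avoiding $\gamma_z\cup\gamma_{z'}$ has all its incident faces on one side. $\square$

**Theorem 3.** *Let $H$ be a connected drawn graph with a probability measure $\mu$ on its nodes. Let $\Delta>0$, and suppose that $\ell_e\le\Delta$ for all edges and $\sum_e c_e\ell_e\le2$. In polynomial time one can find an edge set $F$ of capacity at most $2/\Delta$, and at most six walks of length at most $8\Delta$ each, with the following property. After deleting $F$ and erasing the walks, every component has measure at most $9/10$.*

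*Proof.* If a node has measure at least $1/10$, erase it. Assume that none does.

Let $N_r(Y)$ be the set of nodes within $\ell$-distance $r$ of $Y$. Since $\int_0^\infty C(N_r(Y))\,dr\le2$, every interval of radii of length $\Delta$ contains an $r$ with $C(N_r(Y))\le2/\Delta$. If we meet a set with $\mu(Y)\ge1/10$ and $\mu(N_\Delta(Y))\le9/10$, such a boundary with $r\in[0,\Delta]$ serves as $F$. So for every set used below we may assume

$$\mu(Y)\ge1/10\ \Longrightarrow\ \mu(N_\Delta(Y))>9/10.\tag{2}$$

*Choosing an interval.* Take a line $\Gamma$ through no node and no crossing, with measure at least $2/5$ on each side. Order the edges that meet $\Gamma$ by their position along it. For an interval $I$ of this order, let $A_I$ be the set of ends of its edges. Let $g(I)$ be the least $r$ with $\mu(N_r(A_I))\ge1/2$.

For the full interval, apply (2) to one side of $\Gamma$. Nodes of measure more than $3/10$ on the other side are then within distance $\Delta$ of $A_I$. A second use of (2) gives $g(I)\le2\Delta$.

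If an interval $I$ is split into two, one part $I'$ has $\mu(N_{g(I)}(A_{I'}))\ge1/4$. By (2), $g(I')\le g(I)+\Delta$. Pass to such a part as long as $g(I)\le2\Delta$ and $|I|>1$. We end with $g(I)\le3\Delta$, and with either $|I|=1$ or $g(I)>2\Delta$.

*Finding a centre.* For each $y\in N_{g(I)}(A_I)$, follow a shortest path to $A_I$ until it first reaches $A_I$, and then follow an edge of $I$. Call this walk the *approach* of $y$. Its length is at most $4\Delta$, and only its last edge belongs to $I$.

If one edge ends the approaches of a set $M$ with $\mu(M)\ge1/10$, let $T$ be that edge. This covers the case $|I|=1$.

Otherwise $I$ splits into consecutive intervals $I_1,I_2,I_3$ such that each $I_j$ ends the approaches of a set $Y_j$ of measure at least $1/10$. Let $M_0$ consist of the nodes at distance at least $g(I)$ from $A_I$ and at most $\Delta$ from each $Y_j$. By (2), $\mu(M_0)>1/2-3/10=1/5$.

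For $v\in M_0$ form three *legs*. Leg $j$ is a shortest path from $v$ to $Y_j$, followed by the approach of its last node. It has length at most $5\Delta$. Since $g(I)>2\Delta$, only its last edge belongs to $I$. Call the union of the three legs the *spider* of $v$.

No three spiders are pairwise disjoint as subsets of the plane. To see this, let $\Gamma_j$ be the smallest segment of $\Gamma$ that meets all edges of $I_j$. Stop leg $j$ where its last edge reaches $\Gamma_j$. The stopped legs meet the three disjoint segments $\Gamma_j$ only at their final points. Three disjoint spiders and these segments would thus give a plane graph with a $K_{3,3}$ minor.

A maximal family of disjoint spiders therefore has at most two members. One of them, $T$, meets the spiders of a set $M$ with $\mu(M)\ge1/10$.

*Separating.* In both cases $T$ is connected and consists of at most three walks of length at most $5\Delta$. From each node of $M$ starts a walk of length at most $5\Delta$ whose drawing meets $T$.

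Choose $r\in[\Delta,2\Delta]$ so that $U=N_r(M)$ has $C(U)\le2/\Delta$, and let $F$ be the boundary of $U$. By (2), the nodes outside $U$ have measure less than $1/10$. Every node and edge of $H[U]$ lies on a walk of length at most $8\Delta$ that meets $T$.

Let $\Omega$ be the union of $T$ and these walks, with a new node of weight zero at each crossing. It is a connected plane graph. Root it on $T$. Each node $z$ has a root path $\gamma_z$ inside the union of $T$ and one walk $W_z$.

Apply Theorem 2. Erase the walks of $T$, and the walks $W_z$ for the at most three chosen nodes. A remaining component of $H[U]$ is drawn disjointly from the chosen root paths, so its measure is at most $3/4$. $\square$

**Corollary 1.** *Let $0<\varepsilon\le1$ and $L=176/\varepsilon^3$. Take a drawn graph of total node weight at most 1 with $\sum_e c_e\ell_e\le2$. In polynomial time one can delete edges of capacity at most $\varepsilon$, and erase at most $L$ walks of length at most $L$ each, so that all components weigh at most $\varepsilon$.*

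*Proof.* Put $\Delta=22/\varepsilon^3$ and delete the edges longer than $\Delta$. Their capacity is at most $2/\Delta$. Then, in rounds, apply Theorem 3 to each component of weight above $\varepsilon$, with its weights normalized. There are at most $10/\varepsilon$ rounds, each with at most $1/\varepsilon$ applications. In total we delete capacity at most $22/(\varepsilon^2\Delta)=\varepsilon$ and erase at most $60/\varepsilon^2$ walks. $\square$

## 4 The Algorithm

### 4.1 The Relaxation and Its Rounding

**Definition 3.** A *$t$-local distribution* assigns to every set $W$ of at most $t$ nodes a probability distribution of variables $X_v\in\{0,1\}$, $v\in W$. These distributions must agree on common variables.

We think of $X$ as the indicator of a random node set. Expectations $\mathbb E$ are defined term by term for sums whose terms involve at most $t$ variables. In particular they are defined for

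$$C(X)=\sum_{\{u,v\}}c_{uv}|X_u-X_v|,\qquad d(X)=\sum_v d_vX_v,\qquad d(X)^2 .$$

For fixed $t$, local distributions are described by a linear program of polynomial size. Every node set gives one. For $t\ge3$, the function $\rho(u,v)=\Pr[X_u\ne X_v]$ satisfies the triangle inequality.

**Theorem 4.** *For each $\varepsilon\in(0,1]$ there are $t=2^{O(1/\varepsilon)}$ and a deterministic polynomial-time algorithm with the following property. Given a crossing-dominated graph with its drawing, a number $b\in[0,1]$, and a $t$-local distribution with $\mathbb E\,C(X)\le1$, it finds a set $S$ such that*

$$C(S)+(d(S)-b)^2\le\mathbb E\big[C(X)+(d(X)-b)^2\big]+\varepsilon .$$

*Proof.* It suffices to obtain error $O(\varepsilon)$ when $1/\varepsilon$ is an integer. With $L$ from Corollary 1, put

$$r_0=\tfrac12\varepsilon\,3^{-1/\varepsilon},\qquad \delta=\frac{\varepsilon r_0}{6L^2}.$$

Distances and balls in this proof refer to $\rho$. By assumption $\sum_e c_e\rho_e\le1$.

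*Step 1: far crossings.* A crossing of two edges is *far* if each end of one edge is at distance more than $r_0$ from each end of the other. Let $\xi_e$ be the total capacity of the edges that have a far crossing with $e$. Define

$$\nu_a=\sum_{a':\,\rho(a,a')>r_0}c_{aa'},\qquad\text{so that}\quad \nu(V)\le2/r_0 .$$

Fix an edge $e=uv$ and sum (1) over its far crossings. Bounding the maximum in (1) by the sum of its two terms gives

$$c_e\,\xi_e\le2\nu_u\nu_v .\tag{3}$$

Call an edge $uv$ *dense* if $c_{uv}\le\nu_u\nu_v/\delta$. Call a node *heavy* if its ball of radius $r_0$ has $\nu$-measure at least $\delta$.Let $H$ be obtained by deleting the heavy nodes and the dense edges. We claim that

$$\sum_{e\in H}c_e\xi_e\le6\delta/r_0 .\tag{4}$$

By (3), the edges with $\rho_e\le r_0$ contribute at most $2\delta\,\nu(V)\le4\delta/r_0$, because their ends are not heavy. The other edges of $H$ have total capacity at most $1/r_0$. Each has $\xi_e\le2\delta$ by (3), because it is not dense. This proves (4).

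*Step 2: portals.* Give the edges of $H$ the lengths

$$\ell_e=\rho_e+\frac{r_0}{6\delta}\,\xi_e .$$

By (4), $\sum_{e\in H}c_e\ell_e\le2$. Corollary 1 yields an edge set $F$ and a family of walks. Let $F'$ be the set of edges that have a far crossing with an edge of these walks. The walks have total length at most $L^2$, so $F'$ has capacity at most $6\delta L^2/r_0=\varepsilon$.

Choose a set $\Pi$ of *portals* as follows.

- Take a maximal family of heavy nodes whose balls of radius $r_0$ are disjoint. It has at most $2/(r_0\delta)$ members.
- On each walk take at most $1+L/r_0$ nodes, so that every node of the walk is within $r_0$ of one of them.

Every heavy node and every node of a walk is within $2r_0$ of $\Pi$. If an edge crosses a walk and the crossing is not far, one of its ends is also within $2r_0$ of $\Pi$.

*Step 3: pieces.* Let $N_r=\{v:\rho(v,\Pi)\le r\}$. We have $\int_0^\infty C(N_r)\,dr\le1$ and $\int_{2r_0}^{\varepsilon}dr/r\ge1/\varepsilon$. Hence we can find $r\in[2r_0,\varepsilon]$ such that $N=N_r$ satisfies

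$$r\,C(N)\le\varepsilon .\tag{5}$$

Partition $V$ into *pieces*. One piece is $N$. The others are the components of $H$ after deleting $N$, $F$ and $F'$. Each of these is disjoint from the walks and has no edge crossing them, so it weighs at most $\varepsilon$.

An edge of the original graph between different pieces either leaves $N$, or is dense, or lies in $F\cup F'$.

*Step 4: conditioning.* Let $\sigma$ be a sample of the variables on $\Pi$. Write $x_v=\Pr[X_v=1\mid\sigma]$, and let $\operatorname{Cov}_\sigma$ denote conditional covariance. Keeping the pieces fixed, we enlarge $\Pi$ until

$$\mathbb E_\sigma\sum_{u,v}(\nu_u+d_u)(\nu_v+d_v)\,|\operatorname{Cov}_\sigma(X_u,X_v)|\le\varepsilon\delta .\tag{6}$$

This is the argument of [4, 18]. Let $\mu$ be $\nu+d$ normalized to a probability measure. Consider the potential $\mathbb E_\sigma\sum_u\mu_u\operatorname{Var}_\sigma(X_u)$, which lies in $[0,1/4]$. Conditioning on $X_v$ lowers the expected variance of $X_u$ by at least $4\operatorname{Cov}_\sigma(X_u,X_v)^2$. So if (6) fails, the Cauchy–Schwarz inequality shows that adding a suitable node lowers the potential by at least $4(\varepsilon\delta)^2/(1+2/r_0)^4$.

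The final $\Pi$ therefore has size $2^{O(1/\varepsilon)}$. We take $t$ to be this bound plus three.

For $v\in N$, choose a portal $q$ with $\rho(v,q)\le r$. The sample $\sigma$ fixes $X_q$, so

$$\mathbb E_\sigma\min(x_v,1-x_v)\le\rho(v,q)\le r .\tag{7}$$

*Step 5: rounding.* Sample $\sigma$. For each piece choose an independent uniform threshold in $[0,1]$. Put $v$ in $S$ if $x_v$ exceeds the threshold of its piece.

Given $\sigma$, an edge $uv$ inside a piece is cut with probability $|x_u-x_v|\le\Pr[X_u\ne X_v\mid\sigma]$. An edge between pieces is cut with probability

$$x_u+x_v-2x_ux_v=\Pr[X_u\ne X_v\mid\sigma]+2\operatorname{Cov}_\sigma(X_u,X_v).$$

We bound the expected sum of $c_{uv}|\operatorname{Cov}_\sigma(X_u,X_v)|$ over the three kinds of edges between pieces.

- For edges leaving $N$, use $|\operatorname{Cov}_\sigma(X_u,X_v)|\le\min(x_v,1-x_v)$ with $v\in N$. By (7) and (5), the sum is at most $\varepsilon$.
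- For dense edges it is at most $\varepsilon$, by (6).
- The edges of $F\cup F'$ have total capacity at most $2\varepsilon$.

Thus the expected value of $C(S)$ is at most $\mathbb E\,C(X)+O(\varepsilon)$.

Given $\sigma$, the mean of $d(S)$ is $m=\sum_vd_vx_v$, and

$$(m-b)^2=\mathbb E[(d(X)-b)^2\mid\sigma]-\sum_{u,v}d_ud_v\operatorname{Cov}_\sigma(X_u,X_v).$$

By (6), the last sum has expected absolute value at most $\varepsilon$.

The pieces contribute independently to the variance of $d(S)$. Those other than $N$ weigh at most $\varepsilon$ each, so together they contribute at most $\varepsilon$. For $N$, compare $S\cap N$ with the set obtained by rounding each $x_v$ to the nearest integer. Its contribution is at most $\sum_{v\in N}d_v\min(x_v,1-x_v)$, which has expectation at most $\varepsilon$ by (7).

This proves the required inequality in expectation. To derandomize, try every $\sigma$ of positive probability and fix the thresholds one at a time by conditional expectations. The objective is quadratic, so these expectations are computable in polynomial time. $\square$

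### 4.2 Bisection and Ratio-Cut

**Theorem 5.** *Fix $\varepsilon\in(0,1]$. Suppose we are given a crossing-dominated graph with its drawing, and a number $b$ that is the weight of some node set. Let $B$ have least capacity among the sets of weight $b$. In deterministic polynomial time one can find $S$ with $|d(S)-b|\le\varepsilon$ and $C(S)\le(1+\varepsilon)C(B)$.*

*Proof.* Try all values $\tau$ in a geometric sequence, so that one of them satisfies $C(B)\le\tau\le(1+\varepsilon)C(B)$. For the case $C(B)=0$, also try a positive $\tau$ below half the least edge capacity.

Scale the capacities so that $\tau=\varepsilon^2/2$. Minimize $\mathbb E[C(X)+(d(X)-b)^2]$ over local distributions with $\mathbb E\,C(X)\le1$. Apply Theorem 4 with error $\varepsilon^3/2$. For the right $\tau$ we obtain

$$C(S)+(d(S)-b)^2\le(1+\varepsilon)\tau\le\varepsilon^2 .$$

Return the cheapest set found that meets the weight condition. Starting from $\varepsilon/3$ gives the stated bound. $\square$

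For ratio-cut an additive error does not immediately suffice, because the best cut may have a very light side. We handle that case by taking a union of independent copies of a local distribution.

**Theorem 6.** *For each fixed $\varepsilon>0$, ratio-cut on crossing-dominated graphs, given with their drawings, has a deterministic polynomial-time $(1+\varepsilon)$-approximation. The node weights are arbitrary.*

*Proof.* Cuts of ratio zero are found from the connected components, so let the optimum be $R^*>0$. Assume that $1/\varepsilon$ is an integer. We show how to find a cut of ratio below 1 whenever $R^*\le1/(1+\varepsilon)$. Trying polynomially many scalings of the capacities by powers of $1+\varepsilon$ then gives the factor $(1+\varepsilon)^2$, which suffices.

Put $\eta=\varepsilon/12$ and $\beta_0=\eta^2\,3^{-1/\eta}$, and define

$$\Psi(S)=C(S)-d(S)(1-d(S))=C(S)+(d(S)-\tfrac12)^2-\tfrac14 .$$

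We need a set with $\Psi(S)<0$. Take $t$ from Theorem 4 for error $\eta\beta_0/4$. The algorithm makes two attempts.

1. Minimize $\mathbb E\,\Psi(X)$ over $t$-local distributions with $\mathbb E\,C(X)\le1$. Round by Theorem 4 with $b=1/2$.
2. Maximize $\beta=\mathbb E\,d(X)$ over $t$-local distributions subject to
$$\beta\le\beta_0,\qquad \mathbb E\,d(X)^2\le\beta_0\beta,\qquad \mathbb E\,C(X)\le(1-6\eta)\beta .\tag{8}$$
Put $x_v=\Pr[X_v=1]$. For each level set $U_s=\{v:x_v>s\}$ of weight at most $\eta$, minimize $C(S)-(1-\eta)d(S)$ over $S\subseteq U_s$. This is a minimum cut computation.

The first attempt succeeds if some $t$-local distribution $Y$ satisfies

$$\mathbb E\,C(Y)\le1,\qquad \mathbb E\,\Psi(Y)\le-\eta\beta_0/2 .\tag{9}$$

The second succeeds if it finds a negative value, since then $d(S)\le\eta$ gives $\Psi(S)<0$.

Let $B$ be the lighter side of an optimal cut. Then $C(B)\le(1-6\eta)\,d(B)(1-d(B))$. If $d(B)\ge\beta_0$, the set $B$ itself satisfies (9). Otherwise $B$ satisfies (8), so the second attempt has $\beta>0$. Suppose that this attempt finds no negative value. We show that a distribution satisfying (9) exists.

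We have $\int_0^\infty C(U_s)\,ds\le\mathbb E\,C(X)\le\beta$. Hence some $s\in[\beta/\eta,\ 3^{1/\eta}\beta/\eta]$ satisfies $s\,C(U_s)\le\eta\beta$. Put $U=U_s$. Then $d(U)\le\beta/s\le\eta$, and $s\le\eta$.

Every subset $S$ of $U$ has $C(S)\ge(1-\eta)d(S)$. Integrating over the level sets of $x$ restricted to $U$ gives

$$\mathbb E\,C(X\cap U)\ge(1-\eta)\,\mathbb E\,d(X\cap U).$$

Let $X'=X\setminus U$. Splitting $X$ along $U$ adds $2c_{uv}X_uX_v$ for each edge $uv$ leaving $U$. The end of such an edge outside $U$ has marginal at most $s$. Therefore

$$\mathbb E\,C(X\cap U)+\mathbb E\,C(X')\le(1-6\eta)\beta+2s\,C(U)\le(1-4\eta)\beta .$$

The last two inequalities give

$$\mathbb E\,C(X')-(1-\eta)\,\mathbb E\,d(X')\le-3\eta\beta .\tag{10}$$

Let $k=\lfloor\eta/s\rfloor\ge1$. The range of $s$ gives $\beta_0/2\le k\beta\le\eta^2$. Let $Y$ be the union of $k$ independent copies of $X'$, formed on each set of at most $t$ nodes. It is a $t$-local distribution.

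All marginals of $X'$ are at most $s$, and $1-(1-x)^k\ge(1-\eta)kx$ for $0\le x\le s$. Term by term we obtain

$$\mathbb E\,C(Y)\le k\,\mathbb E\,C(X'),\qquad \mathbb E\,d(Y)\ge(1-\eta)k\,\mathbb E\,d(X'),\qquad \mathbb E\,d(Y)^2\le k\beta_0\beta+k^2\beta^2 .$$

By (10), $\mathbb E\,C(Y)\le k\beta\le1$, and

$$\mathbb E\,\Psi(Y)\le k\beta(-3\eta+\beta_0+\eta^2)\le-\eta k\beta\le-\eta\beta_0/2 .$$

So (9) holds and the first attempt succeeds. The algorithm never has to compute $Y$. $\square$

**Corollary 2.** *Fix a rational $p\in[1,2]$ and $\varepsilon>0$. For rational points in the plane with kernel $\exp(-r^p)$, a $(1+\varepsilon)$-approximate ratio-cut can be found deterministically in time polynomial in the input length and the diameter of the point set. The node weights may be arbitrary nonnegative rationals or the weighted degrees. For rational node weights, the guarantee of Theorem 5 is attained within the same kind of time bound.*

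*Proof.* Let the diameter be $D$. Move each point by a sufficiently small multiple of $\varepsilon/(D+1)$ into rational general position. This changes each capacity by a factor $1\pm O(\varepsilon)$.

Round the new capacities to rationals with relative error at most $\min(\varepsilon,1/10)$. This takes a number of bits polynomial in $D$. By Theorem 1, the rounded graph satisfies (1). Degrees used as weights are rounded in the same way. Apply Theorem 6 or Theorem 5, and rescale $\varepsilon$. $\square$

## 5 The Hard Families

In this section all node weights are 1.

**Theorem 7.** *Fix one of the following families, with $p$ rational:*

- *planar point sets with kernel $\exp(-r^p)$, where $0<p<1$ or $p>2$;*
- *planar point sets with the disk kernel;*
- *point sets in $\mathbb R^3$ with kernel $\exp(-r^p)$, where $p>0$.*

*From any capacitated graph on $n$ nodes one can construct in polynomial time a point set of this family, of size and diameter $n^{O(1)}$. Every $\alpha$-approximate ratio-cut of the point set yields in polynomial time a $(1+O(1/n))\alpha$-approximate ratio-cut of the graph.*

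The proof occupies the next three subsections. We assume that $n$ is large.

### 5.1 Crossing Two Wires

Write $K=\exp(-\psi)$. For the disk kernel, $\psi$ is 0 up to distance 1 and infinite beyond it. A *site* is a location with a real *exponent*. The *strength* between sites with exponents $w,w'$ at distance $r$ is $w+w'-\psi(r)$.

We construct a *row* along the $x$-axis and a *column* in the $y$ direction. For some constant $\gamma>0$ they will have two properties.

- Consecutive sites of either wire have strength at least $\gamma$.
- Every row site and every column site have strength at most $-\gamma$.

Most sites are *fillers* of exponent $\kappa>0$. Apart from the gaps described below, consecutive sites are at most $h_0$ apart, where $\psi(h_0)<2\kappa$. One column site is called the *tuning site*. Its strength with some row site is finite.

*The case $p<1$.* Choose $w$ and $\kappa$ with $2^{p-1}<w<1-\kappa$. Fillers cover the whole row, and the column for $|y|>1$. Add column sites $(0,\pm1)$ of exponent $w$. Their mutual strength is $2w-2^p>0$. Every row–column strength is at most $w+\kappa-1<0$. The tuning site is $(0,1)$.

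*The case $p>2$.* Choose a small rational $h>0$ such that $\kappa=(2h)^p$ satisfies
$$1+3\kappa<(1+h^2)^{p/2}.$$
This is possible because $p>2$. Row fillers cover $|x|\ge h$, starting at $(\pm h,0)$, so the strength across their gap is $\kappa$. Column fillers cover $|y|>1$. Add column sites $(0,\pm1)$ of exponent $1+2\kappa$, and a tuning site of exponent $-\kappa$ at the origin. The origin has strength $\kappa$ with $(0,\pm1)$ and at most $-h^p$ with the row. Every other row–column strength is at most $1+3\kappa-(1+h^2)^{p/2}<0$.

*The disk kernel.* Take $\kappa=1$. Row fillers cover $|x|\ge0.45$, starting at $(\pm0.45,0)$. Column fillers cover $|y|>0.95$. Add column sites $(0,\pm0.95)$ of exponent 3, and a tuning site of exponent $-2$ at the origin. Consecutive strengths are at least 1. The origin has strength at most $-1$ with the row. Every other row–column distance exceeds 1.

*Three dimensions.* Take $\kappa=1/3$, use only fillers, and lift the column to height 1. Every row–column strength is at most $-1/3$. The tuning site is a filler at $(0,0,1)$.

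### 5.2 The Point Set

We may assume that the input graph is connected and that $1\le c_{ij}\le n^5$ for all $i\ne j$. To arrange this, scale the lightest edge of a maximum spanning tree to capacity 1. Every cut then has capacity at least 1. The tree cut $A_0$ defined by this edge has ratio at most 1.

Now clip all capacities to $[n^{-3},n^2]$. This raises any cut by a factor of at most $1+1/n$. A cut containing a lowered capacity has new ratio at least 4, so it can be replaced by $A_0$. Finally multiply all capacities by $n^3$.

Lay out $n$ rows and $n$ columns at a constant spacing $D_0$, with the construction of Section 5.1 at each crossing. Row $i$ and column $i$ together form *circuit* $i$. There are $O(n^2)$ sites.

At crossing $(i,i)$, raise the exponent of the tuning site to a constant $w_1$. Choose $w_1$ larger than all earlier exponents, and large enough to give strength at least $\gamma$ with a row site. End each row, at distance $D_0$ beyond the last column, with a *mass site* of exponent $w_1+1$.

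Choose $D_0\ge8$ so that $2(w_1+1)-\psi(D_0/2)\le-\gamma$. Two sites of different circuits either belong to one crossing or are at least $D_0/2$ apart. In both cases their strength is at most $-\gamma$.

Let $\Lambda=\Theta(\log n)$, with a sufficiently large constant. For the exponential kernels, choose $\Lambda$ so that $\Lambda^{1/p}$ is an integer, and multiply all coordinates by that integer. For the disk kernel leave the coordinates unchanged.

Fix $w_0$ so that $w+w_0>0$ for every exponent $w$. At a site of exponent $w$, place between $e^{\Lambda(w+w_0)}$ and twice that many points. Give all mass sites the same number $P$ of points. With $Q=e^{2\Lambda w_0}$, the total capacity between two sites of strength $s$ lies between $Qe^{\Lambda s}$ and $4Qe^{\Lambda s}$.

For each $i<j$, add points to the tuning site where column $j$ crosses row $i$, until its capacity to that row is $(1\pm1/n)c_{ij}Q$. This is possible because its initial capacity to the row is $O(n^2Qe^{-\Lambda\gamma})$, and the same bound holds for the contribution of one point. The number of points stays below that given by exponent $w_1$. So the bound for sites at distance at least $D_0/2$ remains valid.

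The resulting set has $n^{O(1)}$ points and three properties.

1. The sites of each circuit are connected by links of total capacity at least $n^{12}Q$ each.
2. The capacity between circuits $i$ and $j$ is $(1\pm O(1/n))\,c_{ij}Q$.
3. Each circuit contains $(1\pm O(1/n))P$ points.

By properties 2 and 3, a cut $A$ of the graph gives a cut of the point set with ratio $(1\pm O(1/n))R(A)\,Q/P^2$.

### 5.3 Recovering a Cut

Let $S$ be any cut of the point set. Every cut of the graph has ratio at most $n^5$. So if $R(S)>n^6Q/P^2$, we may return any cut. Assume the contrary. There are at most $2nP$ points, hence $C(S)\le n^8Q$. Put
$$\zeta=\frac{C(S)}{n^{12}Q}\le n^{-4}.$$

Label each site by the side that contains the majority of its points. Suppose two sites have fractions $a$ and $a'$ of their points in $S$. Then the fraction of their link that is cut equals $a(1-a')+a'(1-a)$. This is at least $\min(a,1-a)$, and it is at least $1/2$ if the labels differ. By property 1, the labels are constant on each circuit, and at most a $\zeta$ fraction of each site disagrees with its label.

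If all circuits had the same label, the product of the two side sizes would be at most $4\zeta n^2P^2$. This would give $R(S)\ge n^{10}Q/(4P^2)$, contrary to our assumption. The labels therefore define a cut $A$ of the graph.

Between differently labelled sites, $S$ cuts at least a $1-2\zeta$ fraction of the capacity. Its sides contain $(1\pm O(1/n))|A|P$ and $(1\pm O(1/n))(n-|A|)P$ points. Hence

$$R(A)\le(1+O(1/n))\,R(S)\,P^2/Q .$$

Together with the last statement of Section 5.2, this proves Theorem 7. $\square$

Coincident points are not essential. For the exponential kernels, a tiny perturbation changes all capacities by a factor $1\pm1/n$. For the disk kernel, a slight shrinking followed by a smaller perturbation leaves the graph unchanged.

**Corollary 3.** *For each family in Theorem 7, ratio-cut has no polynomial-time approximation scheme unless NP has randomized subexponential algorithms. Given the theorem of the preprint [16], it is NP-hard to approximate within any constant factor, and it is NP-hard to find a locally minimal cut in the sense of [8].*

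*Proof.* The first statement follows from Theorem 7 and [2]. The theorem of [16] states that, for every fixed factor, approximating ratio-cut with unit node weights and nonnegative rational capacities is NP-hard. Theorem 7 transfers this to each family. A locally minimal cut is a 2-approximation by [8, Theorem 5]. $\square$

## 6 Conclusions and Open Problems

For planar point sets of polynomial diameter and rational $p>0$, the kernel $\exp(-r^p)$ admits an approximation scheme for ratio-cut when $1\le p\le2$. Under the assumption of Corollary 3, it admits none for any other $p$. For Gaussian graphs in the plane we thus obtain a better factor than the 2 guaranteed by a locally minimal cut. For unit disk graphs, given [16], even that factor is out of reach unless P = NP. The hard point sets are very unevenly distributed, so this does not conflict with the experiments on uniform random points in [8].

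The scheme is not practical. The exponent in its running time is doubly exponential in $1/\varepsilon$, and it would be useful to obtain time $f(\varepsilon)\,n^{O(1)}$. Our bisection result allows an imbalance of $\varepsilon$, and we do not know whether this can be avoided. We also leave open whether an exact locally minimal cut of a planar Gaussian kernel graph can be found in polynomial time.
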